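# The Width of Futures: Tight Bounds for Ghost Update Chunks on Rooted Keyset Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** A future verifies a heap update with an unbounded footprint by composing it from ghost update chunks with small footprints. We ask which updates can be verified this way. We answer the question for keyset flows in which every key enters the updated region at no more than one node, with chunks that may rewrite edge functions. Every frame-preserving update then decomposes into chunks of at most three nodes. What can grow is the *width*: the size of a chunk plus the number of edges on which the ghost state deviates from the real heap. For updates that write a bounded number of edges, the width is constant on search structures. It is Θ(log n) in the worst case when the old and new edges form an acyclic graph of bounded degree on n nodes. For every connected graph U, the worst-case width on heaps of shape U is proportional to the edge ranking number of U, hence to its tree-depth if the degree is bounded. Setting one back pointer can thus require logarithmic width in a doubly linked list and linear width in an expander.

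## 1 Introduction

A small write can have a large footprint. In the flow framework [7, 8], every node carries a ghost value that is computed from the whole heap, and redirecting one pointer may change this value arbitrarily far away. Meyer, Wies, and Wolff [10] introduced *futures* for such updates. They unlink an unbounded segment of the Harris set [3] by a sequence of *ghost update chunks*, each of which advances one pointer past one node.

Two quantities stay bounded in their proof. Each chunk involves three nodes, and each intermediate ghost state differs from the real heap in one pointer. The first bound keeps the proof obligations finite. The second lets a future with a fixed-size command stand for all chunks composed so far. We ask for which updates both bounds can be met, and what is lost when they cannot.

***Running Examples.*** Our first example removes the key of an inner node x from a binary search tree. It copies the next larger key into x and unlinks the node that held it. This changes the search paths along two unbounded branches, one of which the operation never traverses. Untraversed footprints are reported as a limitation in [10], and this example later motivated a separate logic [12].

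Our second example inserts a node s at the front of a doubly linked list whose nodes also point to payloads. The flow records reachability along all pointers. After linking s to the old first node u, the operation executes `u.prev := s`. This write does not change any flow value.

The first update has a future of constant width. The second does not.

***Contributions.*** We study frame-preserving updates of *rooted* keyset flows, in which each key enters the region at no more than one node. Suppose the region has n nodes and the update writes p edges. Then chunks of three nodes always suffice, and the width is bounded as follows.

| Heaps | Upper bound | Worst-case lower bound for p = 1 |
|---|---|---|
| Search structures | p + O(1) (Theorem 4.2) | |
| Old and new edges jointly acyclic, bounded degree | p + O(log n) (Theorem 5.5) | Ω(log n) (Theorem 6.3) |
| Any connected shape U | p + O(ed(U)) (Theorem 5.4) | (ed(U) − 1)/2 (Theorem 6.1) |

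Here ed(U) is the edge ranking number of U. The upper bounds use ghost edges but no ghost nodes. The lower bounds hold even with unlimited ghost nodes and arbitrary monotone ghost edge functions. We also show that the bound for general shapes fails without rootedness (Proposition 6.4).

These results concern the existence of futures on each concrete heap. We do not address how a tool would infer them symbolically.

## 2 Overview

Keyset flows treat keys independently. We can therefore carry out an update for one class of keys at a time, and for one class the flow is plain reachability.

***Rerouting a Search Path.*** In a search structure, each key follows a single path. The Harris chunk, restricted to one class of keys, advances the root's edge along that path until the inner nodes no longer receive these keys. Their edges can then be rewritten freely. Running the same chunks backwards lays the keys onto the new path. In the tree example, this moves the keys between the old and the new key of x from one branch to the other.

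***Justifying a Back Edge.*** In the list example, a small footprint around s and u receives flow from the rest of the list. Locally, nothing shows that this flow originates in s, so the new edge could give s flow that it would otherwise lack.

We can temporarily remove the backward edge in the middle of the list. Justifying this removal is the same problem on the far half. We then solve the original problem on the near half and restore the middle edge. Every level of this recursion holds a constant number of edges out of place. On a general graph, the number of levels is governed by the edge ranking number.

***Why the Recursion Is Needed.*** If every node has a payload, a chunk cannot change the set of nodes reachable from a node outside its footprint. A reachable set that covers only part of a doubly linked region keeps a boundary edge cut for as long as the set exists. We show that the lifetimes of such sets must nest as deeply as the recursion above.

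## 3 Update Model

***Flow Constraints.*** We use the least-fixed-point flows of [10, 11] over the powerset of a nonempty set K of keys. A *flow constraint* c = (X, E, in) consists of:

- a finite set X of nodes;
- a monotone function E(x,y) on the subsets of K, for every x ∈ X and every address y;
- an inflow in(y,x) ⊆ K, for all y ∉ X and x ∈ X.

A pair (x,y) is an *edge* if E(x,y) is not constantly ∅. There are finitely many edges. An edge with y ∉ X is an *exit*. The flow is the least solution of

$$\mathit{flow}(x)=\bigcup_{y\notin X}\mathit{in}(y,x)\;\cup\;\bigcup_{y\in X}E(y,x)(\mathit{flow}(y)).$$

The outflow on a pair (x,y) with y ∉ X is E(x,y)(flow(x)). The restriction c|Y keeps the nodes in Y ⊆ X with their outgoing edges, and treats what X∖Y sends to Y as inflow.

***Chunks.*** An *update* c → c′ changes edge functions but neither X nor the inflow. It *writes* the pairs whose function changes. It is *frame-preserving*, denoted c ≈ c′, if c and c′ have the same outflow under every inflow below *in*. This is the condition under which updates do not abort in [10].

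An update is a *chunk with footprint Y* if all written pairs start in Y and the same writes are frame-preserving on c|Y. Chunks act on flow constraints, so intermediate edges need not correspond to physical fields.

**Lemma 3.1.** *Let c → c′ be a chunk with footprint Y.*

1. *The constraints c and c′ have the same outflow and the same flow outside Y. Moreover, c′ → c is a chunk with footprint Y.*
2. *Let in° be an inflow that is below in on Y, and under which the flow of c is below its actual flow. Then c and c′ have the same outflow under in°. In particular, c ≈ c′.*

**Definition 3.2.** A *schedule* for c → c′ is a sequence c₀, …, cₘ in which each step cᵢ₋₁ → cᵢ is a chunk with a footprint Yᵢ. Here c₀ and cₘ are c and c′, possibly extended by the same fresh, isolated *ghost nodes*. A pair is *pending* in cᵢ if its function differs from that in c₀. The *cost* of step i is the sum of

- the number of pairs pending in cᵢ₋₁ or cᵢ,
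- the number of nodes in Yᵢ, and
- the number of edges of c₀ with both ends in Yᵢ.

The *width* of a schedule is the largest cost of a step. The width of an update is the least width of a schedule for it.

A footprint of at most three nodes contributes at most 12 to the cost.

***Schedules and Futures.*** A schedule is a derivation in the calculus of [10]. As commands, take simultaneous writes that name the expected and the new function of each written pair. Such a command aborts unless it finds the expected functions and is frame-preserving.

Rule F-INTRO gives a future for the i-th chunk on cᵢ₋₁|Yᵢ, and F-FRAME extends it to cᵢ₋₁. Rule F-SEQ appends it to the future built so far, replacing both commands by the one that writes the pairs pending in cᵢ. The premise of F-SEQ holds because only c₀ is taken to cᵢ by the two commands, and c₀ ≈ cᵢ.

Conversely, a derivation that uses F-SEQ to replace commands by their net effect unfolds into a schedule on each concrete heap. Some restriction of this kind is needed, since the premise of F-SEQ is a semantic entailment that could hide the entire proof.

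## 4 Futures for Search Structures

***Key Graphs.*** In a *keyset constraint*, every edge function is a *filter* m ↦ m ∩ S. The constraint is *rooted* if each key occurs in the inflow of at most one node, the *root* of that key. Reachability from a root is the case of a single key.

The *key graph* of k consists of the pairs (x,y) with x ≠ y whose filter contains k, including exits. A node of X is *live* if it is reachable from the root, and *dead* otherwise. An exit is live if its source is. An update between rooted keyset constraints is frame-preserving exactly if it preserves the live exits of every key.

Self-loops do not affect the flow, so we can rewrite them first, by chunks with one node. We then group the keys into finitely many classes, according to their root and the filters of c and c′ that contain them.

Fix a class J with root s and key graphs G before and G′ after the update. To *flip* a pair is to add J to its filter or remove J from it. A *move* in the current key graph H is one of the following flips.

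- **(DEAD)** If x is dead, flip (x,y). The footprint is {x}.
- **(TRANS)** If (x,y) and (y,z) are in H, flip (x,z).
- **(BACK)** If y ≠ s and x is the only live predecessor of y, flip (y,x).
- **(UNLINK)** Flip (x,y) if y has no outgoing edge, or its only outgoing edge is (y,x), or its only outgoing edge is (y,z) and (x,z) is in H.

In the last three moves, the named nodes are distinct nodes of X and form the footprint. Each move is undone by the same move.

**Lemma 4.1.** *Every move is a chunk.*

It remains to turn G into G′ by moves, class by class. For a class without a root, (DEAD) suffices. The *excess* of a move sequence is the largest number of pairs on which G and G′ agree while an intermediate graph differs from both. If the update writes p pairs and every class is handled with excess at most w, then at most p + w pairs are ever pending.

***Search Structures.*** In the spirit of [16], a *search structure* is a rooted keyset constraint in which the filters leaving each node are pairwise disjoint. Sharing and cycles are allowed.

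**Theorem 4.2.** *Every frame-preserving update between search structures that writes p pairs has a schedule with footprints of at most three nodes and at most p + 4 pending pairs. The schedule uses O(|X| + p) chunks per class of keys.*

For the tree example, take the whole tree as the region. There are no exits, so the removal is frame-preserving, and it writes at most four pairs. Its width is therefore bounded independently of the tree. Whether the program traverses the footprint plays no role.

## 5 Futures for Branching Flows

We now allow a key to follow several edges out of a node.

***Edge Depth.*** For a graph F, let ed(F) = 0 if F has no edges. If F is disconnected, let ed(F) be the maximum over its components. Otherwise, let

$$\mathrm{ed}(F)=1+\min_e \mathrm{ed}(F-e).$$

For directed graphs, connectivity ignores directions and opposite edges count separately. For undirected graphs, this *edge depth* is the edge ranking number [4].

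Deleting nodes instead of edges defines tree-depth [13]. In a graph of maximum degree Δ, deleting an endpoint removes an edge and deleting Δ edges isolates a node. Hence td − 1 ≤ ed ≤ Δ(td − 1).

**Lemma 5.1.**

1. *Edge depth is monotone under subgraphs, and deleting an edge lowers it by at most one.*
2. *It is at least the maximum degree, and at least log₂ n for a connected graph with n nodes.*
3. *The nodes of F can be ordered so that at most ed(F) edges join any prefix to the rest.*
4. *A directed graph whose edges run along an undirected graph U has edge depth at most 2 ed(U).*

***Flipping One Pair.*** A pair e can be flipped in H *with overhead w* if some move sequence has flipping e as its net effect, and every graph on the way differs from H in at most w pairs besides e. Let n = |X| and λ = 2⌈log₂ n⌉.

**Lemma 5.2 (Shortcuts).** *Let x, y ∈ X be distinct. If H has a path from x to y that avoids the pair (x,y), then (x,y) can be flipped with overhead λ.*

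A back edge is not implied by a path. To justify it, we must control all entries to the region it leaves. Let N be a set of live nodes with s ∉ N. A *guard* for N is a walk in X that starts in s, avoids N, and visits every live node outside N that has an edge into N.

**Lemma 5.3 (Guards).** *Suppose N has a guard that ends in z, and the nodes of N have in-degree at most δ. For every u ∈ N, the pair (u,z) can be flipped with overhead 2 ed(H[N]) + δ + λ.*

***General Updates.*** Let U be a connected undirected graph on X. An update has *shape U* if every edge between distinct nodes of X, before and after the update, runs along an edge of U.

**Theorem 5.4.** *Every frame-preserving update of shape U between rooted keyset constraints that writes p pairs has a schedule with footprints of at most three nodes and at most p + 12 ed(U) + 5 pending pairs.*

In the absence of cycles, a bound on the degree suffices.

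**Theorem 5.5.** *Consider a frame-preserving update between rooted keyset constraints with n nodes that writes p pairs. Suppose that, for every key, the union of the old and the new key graph is acyclic and has in- and out-degrees at most Δ. Then the update has a schedule with footprints of at most three nodes and at most p + O(Δ log n) pending pairs.*

## 6 Lower Bounds

The results in this section hold for all schedules of Definition 3.2. These may use ghost nodes and edge functions other than filters.

***Cycles.*** We generalize the list example. Let U be connected with at least two nodes, and let s be a node of minimum degree. Let C₀ be a component of U − s of largest edge depth, and let u ∈ C₀ be a neighbor of s.

The constraint c has identity edges in both directions along all edges of U, except that no edge enters s. Every node x also has deg(x) identity exits, which represent its payloads. The only inflow is a single key k at s.

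The update adds the identity edge (u,s). It is frame-preserving because s reaches every node before and after.

**Theorem 6.1.** *This update has width at least (ed(U) − 1)/2.*

Together with Theorem 5.4, this determines the worst case for every shape.

**Corollary 6.2.** *Let U be connected with at least two nodes. Among the frame-preserving updates of shape U between rooted keyset constraints that write one pair, the largest width is Θ(ed(U)), with absolute constants.*

The worst case is thus Θ(log n) for doubly linked lists, Θ(√n) for square grids, and Θ(n) for expanders of bounded degree. On expanders, futures save at most a constant factor over treating the whole region as one chunk.

***Branching.*** The logarithm in Theorem 5.5 is needed already for trees.

**Theorem 6.3.** *Let a node s with inflow {k} point to a complete binary tree with h levels. Suppose all edges are identities and there are no exits. Deleting the edge out of s is frame-preserving and has width at least h/6 − 1.*

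***Several Roots.*** Finally, Theorem 5.4 depends on rootedness.

**Proposition 6.4.** *Let K have one key. For every r ≥ 2, there is a frame-preserving update between keyset constraints with 3r nodes, r of which have inflow, that writes one pair, has a shape of edge depth O(log r), and has width at least r.*

## 7 Related Work

***Futures and Flows.*** Futures, ghost update chunks, and the frame-preservation condition we use are due to Meyer, Wies, and Wolff [10]. Their Harris chunk is, for each key, a (TRANS) move followed by an (UNLINK) move. In [11], they compute footprints for bounded flow graphs. Lemma 3.1 is a variant of the restriction and frame-preservation results there. We are not aware of earlier completeness results or lower bounds for futures.

***Contexts.*** Context-aware separation logic [12] handles untraversed footprints, including the tree example, and has been implemented. It permits the flow outside a small core to change as long as a context predicate is preserved. Theorem 4.2 shows that frame-preserving updates of search structures also decompose under the ordinary frame rule. Our lower bounds do not apply to contexts. They identify updates for which futures of bounded width cannot succeed.

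***Pebbling and Rewriting.*** Lemma 5.2 uses Bennett's recursion for reversible computation [1]. The ordering behind Theorem 5.5 follows the largest-first idea of register allocation [15]. Our lifetime argument is in the spirit of the lower bounds for reversibly pebbling a path [2, 9].

Komarath, Sarma, and Sawlani [5] show that the reversible pebbling number of a tree is its edge ranking number plus one. Their game places pebbles on a fixed tree. Schedules instead rewrite an arbitrary graph and may add nodes and edges. Krajíček [6] relates local rewriting of circuits to Extended Frege proofs. That work concerns the length of rewrite sequences, whereas we measure how far they stray from their start.

## A Proofs of Sections 3 and 4

**Proof of Lemma 3.1.** The flow is also the least prefixed point of the flow equation. We first note that the flow of c|Y is the flow of c restricted to Y. Indeed, this restriction solves the equation of c|Y. Conversely, overwriting the flow of c on Y by the possibly smaller flow of c|Y gives a prefixed point for c.

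(1) Let d be c|Y with the new edge functions. Overwrite the flow of c on Y by the flow of d. Since d and c|Y have the same outflow, the result solves the equation of c′. So outside Y, the flow of c′ is below that of c.

Hence the inflow of c′|Y is below that of c|Y, and c′ → c is a chunk with footprint Y. Applying the same argument to this chunk gives the opposite inequality. The flows therefore agree outside Y. It follows that c′|Y = d and that the outflows of c and c′ agree.

(2) Under in°, the inflow to Y is below the inflow of c|Y. The same writes are thus a chunk under in° as well, and (1) applies. ∎

**Proof of Lemma 4.1.** Only the keys in J are affected. Call a node of the footprint Y an *entry* if it is s or has a live predecessor outside Y. Under any inflow below the actual one, a key of J enters Y at some set of entries. It suffices to show that each entry reaches, by paths within Y, the same edges leaving Y before and after the move.

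- (DEAD): There is no entry.
- (TRANS): Reachability within Y is unchanged.
- (BACK): Only x can be an entry, and paths from x need no edge into x.
- (UNLINK): No edge leaves Y from y. A path that uses (x,y) and continues can be shortened to avoid this pair. ∎

**Proof of Theorem 4.2.** In G, the live nodes form a path s = x₀, …, xₗ. The last node has no outgoing edge, or an exit, or an edge back to an earlier node xⱼ.

Suppose the only edge out of x is (x,y), and the only edge out of y is (y,z) with z ∈ X∖{x}. We can *advance* the edge of x: add (x,z) by (TRANS), then delete (x,y) by (UNLINK).

If there is a back edge to xⱼ, advance the edge of xⱼ until it points to xₗ, and delete it by (UNLINK). The live path now ends in xⱼ. Next, if s has an edge into X, advance it to the last node of the live path. If that node has no exit, delete the edge by (UNLINK). Call the result G\*.

The graph G\* differs from G in at most two pairs, and each intermediate graph differs from G in at most four. The live nodes of G\* are s and the source of the live exit, if there is one. Their outgoing edges are determined by s and this exit.

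Construct G′\* from G′ in the same way. Since G and G′ have the same live exits, G\* and G′\* differ only in pairs with a dead source. Flip these by (DEAD), and then run the construction of G′\* backwards. The excess is at most 4 in all three phases, and there are O(|X| + p) moves. ∎

## B Proofs of Section 5

**Proof of Lemma 5.1.** We use induction on the number of edges and may assume that the graphs are connected. Let e attain the minimum for F.

(1) The second claim is immediate from the definition. For a subgraph F′, it gives ed(F′) ≤ 1 + ed(F′ − e) ≤ 1 + ed(F − e).

(2) Deleting e lowers each degree by at most one and leaves a component with at least half of the nodes.

(3) Concatenate orders for the components of F − e. The edge e adds at most one to each cut.

(4) Each edge deletion in U is simulated by at most two deletions. ∎

**Proof of Lemma 5.2.** Take a simple path of length ℓ ≥ 2 from x to y, and let v be its middle node. Add those of (x,v) and (v,y) that are absent, by induction on the two halves. Flip (x,y) by (TRANS). Then remove the added pairs, again by induction. The overhead satisfies T(2) = 0 and T(ℓ) ≤ 2 + T(⌈ℓ/2⌉), so it is at most λ. ∎

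**Proof of Lemma 5.3.** We use induction on the number of edges of H[N]. The guard keeps z live, so flipping (u,z) changes neither the live set nor the hypotheses.

For v ∈ N, let A(v) be the set of nodes that reach v in H[N], including v. Every predecessor of A(v) outside A(v) lies outside N. The given guard is therefore a guard for A(v).

Since v is live, some node on the guard has an edge into A(v). Let b(v) be the last such node. The part of the guard up to b(v) is still a guard for A(v).

Replacing N by A(u), we may assume that H[N] is connected.

*Case 1: N = {u}.* Let b = b(u). Every other live predecessor t of u reaches b along the guard, so Lemma 5.2 lets us delete (t,u). Afterwards, b is the only live predecessor of u.

If z = b, flip (u,z) by (BACK). Otherwise, add (u,b) by (BACK) if it is absent. Flip (u,z) by Lemma 5.2, using (u,b) and the rest of the guard. Remove (u,b) by (BACK) if it was added.

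Finally, restore the deleted edges by Lemma 5.2. The overhead is at most (δ − 1) + 1 + λ.

*Case 2: H[N] has an edge.* Choose e = (t,v) with ed(H[N] − e) = ed(H[N]) − 1. Let b = b(v) and N′ = A(v)∖{v}. Then t ∈ N′, and H[N′] is a subgraph of H[N] − e.

1. Add (b,v) if it is absent. Lemma 5.2 applies because b reaches v through A(v).
2. The guard up to b, followed by (b,v), is a guard for N′ that ends in v. Delete e by the induction hypothesis for N′.
3. The live set is unchanged, because v is reached through b. The original guard is still a guard for N, and no in-degree in N exceeds its original value. The graph induced on N is now H[N] − e. Flip (u,z) by the induction hypothesis.
4. Restore e as in step 2.
5. If (b,v) was added, remove it as in step 1.

During each recursive call, only e and (b,v) are held out of place besides (u,z). The overhead is thus at most 2 + 2(ed(H[N]) − 1) + δ + λ. ∎

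### B.1 From Pairs to Updates

Theorems 5.4 and 5.5 share one construction. Let R and R′ be the live sets of G and G′. Obtain G₁ from G by deleting the edges of G∖G′ whose source is not in R. These deletions are (DEAD) moves. Define G₁′ symmetrically, and let G⁺ = G₁ ∪ G₁′.

An edge of G⁺ with source in R ∪ R′ is an edge of G with source in R, or an edge of G′ with source in R′. So the live set of G⁺ is R ∪ R′. Moreover, a live exit of G⁺ is a live exit of G or G′, and by frame preservation of both. We obtain:

> (∗) No edge of G⁺∖G₁ is an exit, and no node of R′∖R has an exit in G⁺.

Call a graph *admissible* if each of its edges belongs to G⁺ or has the form (s,v) with v ∈ R ∪ R′. Suppose that the numbers ρ ≥ λ and κ satisfy the following conditions for all admissible H.

- **(Return)** For every live u ≠ s, the pair (u,s) can be flipped with overhead ρ.
- **(Order)** Let N ⊆ X∖{s} be reachable in H[N] from some y ∈ N. Then N has an order with the following property. Every prefix P is reachable in H[P] from a set Q(P) ⊆ P, and |Q(P)| plus the number of edges from P to N∖P is at most κ.

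We may take Q(N) = {y}. Let Δ bound the number of successors in X of any node in G⁺.

**Lemma B.1.** *Under these conditions, G can be turned into G′ with excess at most ρ + 2κ + Δ + 2.*

**Proof.** Call a pair (x,y) *redundant* in H if x and y are live without it. Suppose H is admissible with and without this pair. We claim that the pair can be flipped with overhead ρ + 1.

For x = s, use Lemma 5.2. For y = s, use (Return). Otherwise, add (x,s) by (Return) if it is absent, and flip (x,y) by Lemma 5.2 along a path through s. Then remove (x,s) if it was added, by reversing (Return) in the new graph.

By symmetry and reversibility, it suffices to lead G₁ to G⁺. We add the missing edges one at a time. Let H be the current graph, S its live set, and (x,y) the next edge. By (∗), y ∈ X. If x is dead, use (DEAD). If x and y are live, the pair is redundant.

It remains to treat the case that x is live and y is dead. Let N be the set of dead nodes reachable from y. They are reachable from y within N. They lie in R′∖R, so they have no exits by (∗).

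Take the order from (Order), with prefixes Pᵢ. Obtain Hᵢ from H by deleting the edges from Pᵢ to N∖Pᵢ and adding (s,q) for every q ∈ Q(Pᵢ). The live set of Hᵢ is S ∪ Pᵢ, and Hᵢ differs from H in at most κ pairs.

We pass from Hᵢ₋₁ to Hᵢ as follows. Let v be the i-th node, which is still dead. Delete its at most Δ outgoing edges by (DEAD), and add (s,v) by (UNLINK). The live set is now S ∪ Pᵢ. All pairs on which the current graph differs from Hᵢ have both ends in this set.

First add the missing pairs, then delete the surplus ones. During the additions, the graph contains the one just described. During the deletions, it contains Hᵢ. Each flipped pair is therefore redundant, and the graphs before and after each flip are admissible. These graphs differ from H in at most 2κ + Δ + 1 pairs, and each flip needs at most ρ + 1 more.

The last Hᵢ is H together with (s,y). If x ≠ s, add (x,y) and then delete (s,y). Both pairs are redundant when they are flipped. ∎

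**Proof of Theorem 5.4.** Let d = ed(U). By Lemma 5.1, we have λ ≤ 2d and may take Δ = d. In an admissible graph, the nodes of X have in-degree at most d + 1, and the subgraph on X∖{s} has edge depth at most 2d.

For (Return), let N consist of all live nodes except s. The walk that stays at s is a guard for N. Lemma 5.3 gives ρ = 4d + (d + 1) + 2d = 7d + 1.

For (Order), use Lemma 5.1(3). Let Q(P) consist of the targets of the edges from N∖P into P, together with y if y ∈ P. A path from y to a node of P stays in P after its last entry into P. So Q(P) reaches all of P, and we may take κ = 2d + 1.

Lemma B.1 bounds the excess by 12d + 5. ∎

### B.2 Acyclic Graphs

A *sink* of a set of nodes is a member with no successor in the set.

**Lemma B.2.** *Let F be an acyclic graph with at most n nodes and in-degrees at most Δ, in which all nodes reach u. Then F has a topological order in which every prefix has at most σ = 1 + Δ log₂ n sinks.*

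**Proof.** Among the unlisted predecessors of u, choose one with the most unlisted ancestors, counting itself. List these ancestors recursively. Repeat, and finally list u.

The listed set is always closed under predecessors, so every node of a block reaches the chosen predecessor within that block. There are at most Δ blocks, and the first is a largest one. Each later block thus has at most n/2 nodes.

The first block satisfies the bound by induction. While a later block is listed, each completed block contributes at most one sink. The total is at most (Δ − 1) + 1 + Δ log₂(n/2) ≤ σ. ∎

**Proof of Theorem 5.5.** Admissible graphs are acyclic, because every extra edge (s,v) follows a path of G⁺.

For (Order), apply Lemma B.2 to the reverse of H[N]. No edge leads from a prefix P to N∖P, and P is reachable from its at most σ sources. We may take κ = σ.

For (Return), apply Lemma B.2 to the live ancestors of u other than s. Let Hᵢ be H together with the pairs (t,s) for all sinks t of the i-th prefix Pᵢ. The last Hᵢ is H together with (u,s).

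We pass from Hᵢ₋₁ to Hᵢ as follows. Let v be the i-th node. Its live predecessors lie in Pᵢ₋₁ ∪ {s}. In Hᵢ₋₁, each of them lies on a closed walk through s that stays within this set. Concatenating these walks gives a guard for {v} that ends in s, so Lemma 5.3 adds (v,s).

A sink t of Pᵢ₋₁ that is not a sink of Pᵢ has an edge to v. We delete (t,s) by (TRANS).

We may therefore take ρ = σ + Δ + λ + 2, and Lemma B.1 gives excess O(Δ log n). ∎

## C Proofs of Section 6

### C.1 Labels

Let c be a keyset constraint, and let V be a set of nodes that each have flow {k} and at least one identity exit. Designate one such exit for each node of V. Fix a schedule c₀, …, cₘ that starts from c.

We have cᵢ ≈ c₀. So in every cᵢ, the original identity exits of V emit ∅ under the empty inflow and {k} under the actual inflow.

Call x ∈ V *plain* in cᵢ if its flow is {k}. If x is not plain, all its identity exits are pending. If x is plain, the function on its designated exit maps ∅ to ∅ and {k} to {k}.

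For plain x, let φₓ be the flow of cᵢ when the inflow is replaced by {k} at x alone. It is below the actual flow, which is a prefixed point of the modified equation. The *label* Lᵢ(x) is the set of nodes in V whose designated exit emits {k} under φₓ. In particular, a plain node y belongs to Lᵢ(x) exactly if φₓ(y) = {k}. If x is not plain, we set Lᵢ(x) = {x}.

**Lemma C.1.** *For all x, y, y′ ∈ V:*

1. *x ∈ Lᵢ(x), and y ∈ Lᵢ(x) implies Lᵢ(y) ⊆ Lᵢ(x).*
2. *Let (y,y′) be an identity edge of c with y ∈ Lᵢ(x) and y′ ∉ Lᵢ(x). Then (y,y′) is pending in cᵢ, or one of its ends is not plain.*
3. *If x ∉ Yᵢ, then Lᵢ₋₁(x) = Lᵢ(x).*

**Proof.** (1) Only the second claim for plain x and y needs an argument. In this case φₓ(y) = {k}, so φₓ is a prefixed point of the equation that defines the flow for y. That flow is hence below φₓ.

(2) If y and y′ are plain, then x is plain too. We get φₓ(y) = {k} and φₓ(y′) = ∅, so the edge is no longer an identity.

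(3) By Lemma 3.1(1), x is plain in both constraints or in neither. If it is plain, apply Lemma 3.1(2) to the inflow {k} at x, which is empty on Yᵢ. ∎

### C.2 The Lower Bounds

**Proof of Theorem 6.1.** Let V be the nodes of U. An edge of U − s is *cut* in cᵢ if one of its directions is pending or one of its ends is not plain. It is *busy* in step i if it is cut in cᵢ₋₁ or cᵢ, or has both ends in Yᵢ.

The number of busy edges is at most the cost of the step. To see this, charge each busy edge to its pending direction, to its copy inside the footprint, or to one of the deg(x) pending exits of an end x that is not plain.

Let C be a connected subgraph of U − s. A set L *persists on C during [a,b]* if, for every i ∈ [a,b], some node of C has the label L in cᵢ.

*Claim.* If no set persists on C during [a,b], then at least ed(C) edges of C are busy in some step i with a < i ≤ b.

We use induction on the number of edges of C. Shrink [a,b] to a minimal interval during which no set persists on C. Then a < b, and the claim is trivial if C has no edges.

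Suppose b = a + 1. Every node of C changes its label, so it lies in the footprint by Lemma C.1(3). All edges of C are busy, and there are at least ed(C) of them.

Suppose b > a + 1. By minimality, some L persists during [a, b−1] and some L′ persists during [a+1, b]. These sets differ, since otherwise L would persist during [a,b]. At time a + 1, both are labels of nodes of C. If both contained all nodes of C, then Lemma C.1(1) would make them equal.

So one of them, call it M, omits a node of C. It also contains a node of C, by Lemma C.1(1). As C is connected, some edge e of C has exactly one end in M. By Lemma C.1(2), e is cut whenever M is a label. Every step of the interval begins or ends at such a time, so e is busy in all these steps.

Some component C′ of C − e has edge depth at least ed(C) − 1. No set persists on C′ during [a,b]. By induction, some step has at least ed(C) − 1 busy edges in C′. The edge e is busy in that step as well, which proves the claim.

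In c₀, no label of a node of C₀ contains s. In cₘ, all of them do. So no set persists on C₀ during [0,m], and the width is at least ed(C₀) = ed(U − s).

Finally, let δ be the degree of s. Lemma 5.1(1) gives ed(U) ≤ δ + ed(U − s). All degrees in U − s are at least δ − 1, so Lemma 5.1(2) gives δ ≤ ed(U − s) + 1. Hence ed(U) ≤ 2 ed(U − s) + 1. ∎

**Proof of Theorem 6.3.** The update is frame-preserving because there is no outflow. Take a schedule of width w, and let Rᵢ be the set of tree nodes whose flow in cᵢ contains k.

The size of Rᵢ goes from 2ʰ − 1 to 0. By Lemma 3.1(1), it changes by at most w in each step. Every integer between these extremes is therefore within w of some |Rᵢ|.

A child without a pending incoming pair has the same flow as its parent. So at most w tree edges have exactly one end in Rᵢ. The indicator function of Rᵢ is thus a signed sum of at most w + 1 indicator functions of subtrees. Each subtree has 2ʲ − 1 nodes for some j. It follows that every integer in [0, 2ʰ − 1] is a sum of at most 2(w + 1) + w signed powers of two.

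If the binary expansion of an integer has no two adjacent ones, then no sum of signed powers of two represents it with fewer terms [14]. The interval contains such an integer with ⌊h/2⌋ ones. Hence 3w + 2 ≥ ⌊h/2⌋, which gives w ≥ h/6 − 1. ∎

**Proof of Proposition 6.4.** Take two directed cycles on A = {a₁, …, aᵣ} and B = {b₁, …, bᵣ}, in index order, with one exit at each node. For each j, add a node tⱼ with inflow {k} and edges to aⱼ and bⱼ. All edges are identities.

The update adds (a₁,b₁). It is frame-preserving because each tⱼ reaches all exits before and after. Deleting the new edge and one edge per cycle leaves a ladder that can be halved repeatedly by deleting two edges. The shape therefore has edge depth O(log r).

Use labels with V = A ∪ B. As there is only one key, all nodes of V are always plain: a node with empty flow would emit the same value under the empty and the actual inflow. Moreover, every monotone edge function preserves binary unions.

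Suppose a schedule has width below r. We show by induction on i that A and B are both labels in cᵢ. This holds in c₀.

For the step from cᵢ, the bound on the cost gives an index j such that no pair out of tⱼ is pending in cᵢ and neither aⱼ nor bⱼ lies in Yᵢ₊₁. Since cᵢ ≈ c₀, inflow at tⱼ alone reaches all exits. As the edge functions preserve unions, we get Lᵢ(aⱼ) ∪ Lᵢ(bⱼ) = A ∪ B.

The induction hypothesis and Lemma C.1(1) give Lᵢ(aⱼ) ⊆ A and Lᵢ(bⱼ) ⊆ B. These two labels therefore equal A and B. By Lemma C.1(3), both survive the step.

After the update, however, the only labels are A ∪ B and B. This is a contradiction. ∎
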